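\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\title{Finding Winning Teams for Complex Projects:\\ Oracle Lower Bounds for Hourly and Discrete Salaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skowron, Rzadca and Datta studied agents who form consortia to bid for a project. They showed that polynomially many calls to a cheapest-team oracle find a rigorously strongly winning team if the agents receive lump sums of divisible money. We prove that neither assumption can be dropped. With $n$ agents, integer lump sums and monotone feasibility, finding a (rigorously) strongly winning team takes $\Theta(2^n/\sqrt n)$ calls. With hourly salaries, $n\ge5$ agents and a limit of $h\ge3$ hours per agent, it takes $\Omega(h^{n-5}/\sqrt n)$ calls. The latter bound holds even for weakly winning teams, which exist whenever the project can be completed within the budget. For rational hourly salaries it is tight up to polynomial factors, and for three agents the exact order is $h^{2/3}$.
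\end{abstract}

\section{Introduction}

Suppose that several contractors want to bid for a project as a consortium. They have a planning tool which, for any salaries, returns the cheapest way of staffing the project. They must still agree on who takes part and on how the budget is divided. The agreement lasts only if outsiders cannot underbid it and no members can be lured into another consortium. How much does the planning tool help in finding such an agreement?

Skowron, Rzadca and Datta~\cite{SRD} formalized this question. They defined three notions of stability: rigorously strongly winning, strongly winning and weakly winning teams. They measured complexity by the number of calls to an oracle for the problem \textsc{Find Cheapest Feasible Team} (FCFT). For \emph{project salaries} (lump sums) that may be rational numbers, they found rigorously strongly winning and weakly winning teams with $O(n^5\log(nv))$ calls, where $v$ is the budget. Their Table~1 leaves these problems open for integer salaries and for \emph{hourly salaries}, and it leaves strongly winning teams open in every model.

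We decide, for each of these search problems, whether polynomially many calls suffice. Weakly winning teams under project salaries need just two calls. All the other open cases need exponentially many, even for randomized algorithms with unlimited computing time. Table~\ref{tab} lists the bounds.

Our main results concern hourly salaries. If an agent can work for at most $h$ hours, then about $h^n$ calls are needed, which is close to the cost of testing every schedule. The algorithm of~\cite{SRD} is the case $h=1$. Three agents already force a number of calls that is exponential in the number of digits of $h$. The difficulty extends to weakly winning teams, which were introduced because they always exist. Most of our bounds hold for a much stronger oracle, which returns the first feasible schedule from an arbitrary list. For that oracle, rational salaries and any fixed $n\ge3$, finding a (rigorously) strongly winning team takes exactly $\Theta(h^{(n-1)(n-2)/n})$ calls.

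We know of no earlier lower bound on these reductions. The hardness results in~\cite{SRD} concern implementing the oracle, which we get for free. Approximate strong equilibria of centralized first-price auctions were studied in~\cite{IKNS}, and the computational complexity of cores under mixed-integer constraints in~\cite{GMPS}. Lower bounds for demand oracles are known in multi-agent contract design~\cite{DEFK}, where the optimized quantity is a principal's profit.

Our proofs borrow several ideas. Hiding one set in the middle layer of the cube is a standard device~\cite{JK,NS}. Infeasible integer programs in which every constraint is essential give lower bounds for separation oracles (see~\cite{Basu}), and Section~\ref{sec:project} embeds such a program in the bidding game. Our hidden schedules resemble the hiding sets of~\cite{KW}, and our sampling argument is in the spirit of~\cite{CS}. The large sets of lattice points in convex position come from Behrend~\cite{Behrend} and from B\'ar\'any and Larman~\cite{BL}.

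\begin{table}[t]
\small
\caption{Queries needed to find a rigorously strongly (RSW), strongly (SW) or weakly (WW) winning team. Bounds marked $*$ count list queries, and the others count basic queries (Section~\ref{sec:model}). For hourly salaries the lower bounds hold for both integer and rational salaries, and the upper bounds are for rational ones. The first two rows assume monotone feasibility. Here $\poly$ means $\poly(n,\log h,\log v)$.}
\label{tab}
\begin{center}
\begin{tabular}{l|l|c|c}
model & team & lower bound & upper bound\\ \hline
project, integer & RSW, SW & $\Omega(2^n/\sqrt n)$ $*$ & $O(2^n/\sqrt n)$\\
project, rational & SW & $\Omega(2^n/\sqrt n)$ $*$ & $O(2^n/\sqrt n)$\\
project, integer or rational & WW & & $2$\\ \hline
hourly, $n\ge5$, $h\ge2$ & RSW, SW & $\Omega(h^{n-5}/\sqrt n)$ $*$ & $h^n\cdot\poly$\\
hourly, $n\ge5$, $h\ge3$ & WW & $\Omega(h^{n-5}/\sqrt n)$ & $h^n\cdot\poly$\\
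hourly, $n=3$ & all three & $\Omega(h^{2/3})$ & $O(h^{2/3})$\\
hourly, fixed $n\ge3$ & RSW, SW & $\Omega(h^{(n-1)(n-2)/n})$ $*$ & $O(h^{(n-1)(n-2)/n})$ $*$\\
hourly, $4\mid n$, $h=2n$ & WW & $\Omega(2^{n/2}/\sqrt n)$ $*$ &
\end{tabular}
\end{center}
\end{table}

\section{Teams and Oracles: the Model}\label{sec:model}

We use the model of~\cite{SRD} in vector notation. There is a set $N$ of $n$ agents and an integer budget $v$. Agent $i$ has an integer minimal salary $c_i$ with $1\le c_i\le v$. A \emph{schedule} is a nonzero vector $t\in\{0,\dots,h\}^N$ of working hours, and its \emph{members} are $N(t)=\{i:t_i>0\}$. The project is described by a set $\Sigma$ of \emph{feasible} schedules.

A \emph{team} is a pair $(t,p)$ of a schedule and a salary vector $p\ge c$. By convention, $p_i=c_i$ for $i\notin N(t)$. The \emph{cost} of the team is $t\cdot p$, and the team is \emph{feasible} if $t\in\Sigma$ and $t\cdot p\le v$. One team is \emph{cheaper} than another if it has a lower cost, or the same cost and a lexicographically earlier member set. Salaries range either over the integers or over the rationals. This is the hourly salary model. The project salary model is the case $h=1$, in which schedules are sets of agents.

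\begin{definition}[\cite{SRD}]
Let $(t,p)$ and $(t',p')$ be feasible teams, and let $I=N(t)\cap N(t')$. The second team \emph{endangers} the first
\begin{itemize}
\item \emph{explicitly}, if $I=\emptyset$ and the second team is cheaper;
\item \emph{implicitly}, if $I\ne\emptyset$, $p'_i\ge p_i$ for all $i\in I$, and the teams differ in members or in salaries;
\item \emph{strictly}, if $I\ne\emptyset$ and $p'_i>p_i$ for all $i\in I$.
\end{itemize}
Consider a feasible team that is not explicitly endangered. It is \emph{rigorously strongly winning} (RSW) if no team endangers it implicitly. It is \emph{strongly winning} (SW) if no team endangers it strictly. It is \emph{weakly winning} (WW) if no RSW team endangers it implicitly.
\end{definition}

For RSW and SW teams these are the characterizations in~\cite[Theorems 4 and 5]{SRD}. Every RSW team is SW and WW. If there is no RSW team, then the cheapest feasible team is WW. To \emph{find} a team of a given kind means to output one or to report that there is none.

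An algorithm knows $N$, $h$, $c$ and $v$, and it learns about $\Sigma$ through queries. In an \emph{FCFT query} it chooses a set $N'\subseteq N$, a positive rational vector $p$ and a tie-breaking order on schedules. The answer is the first minimizer of $t\cdot p$ among the $t\in\Sigma$ with $N(t)\subseteq N'$, if there is any such $t$. A \emph{basic query} is an FCFT query or a test of whether one schedule is feasible. These cover all the calls counted in~\cite[Table~1]{SRD}.

In a \emph{list query} the algorithm submits an ordered list of schedules, of any length, and receives the first feasible one, if there is one. Basic queries are list queries. So is optimizing any objective over $\Sigma$ under any side constraints.

Our lower bounds concern the worst-case number of queries of randomized algorithms that are correct with probability at least $2/3$. Our upper bounds are deterministic. We will use two simple facts repeatedly.

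\begin{lemma}\label{lem:unique}
Let $(t,p)$ be a feasible team of cost $v$. If $t'\cdot p>v$ for every other $t'\in\Sigma$, then $(t,p)$ is RSW.
\end{lemma}
\begin{proof}
An endangering team $(t',p')$ has $p'_i\ge p_i$ for all $i\in N(t')$, so $t'\cdot p\le t'\cdot p'\le v$. This forces $t'=t$ and then $p'=p$. But a team does not endanger itself.
\end{proof}

\begin{lemma}\label{lem:remove}
Let $X_1,\dots,X_m\subseteq\Sigma$ be pairwise disjoint. Suppose that, for each $j$, no output is correct for both $\Sigma$ and $\Sigma\setminus X_j$. Then at least $m/3$ list queries are needed.
\end{lemma}
\begin{proof}
Run the algorithm on $\Sigma$. If no answer lies in $X_j$, then the run on $\Sigma\setminus X_j$ with the same random bits is identical. Both runs are correct with probability at least $1/3$, so with at least this probability some answer lies in $X_j$. Now sum over $j$.
\end{proof}

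\section{Hourly Salaries}\label{sec:hourly}

In this section we construct hard instances from sets of lattice points, and then show that the resulting bounds are close to optimal. When $n$ is called fixed, constants may depend on it.

\begin{theorem}\label{thm:strong}
In the hourly salary model, with integer or with rational salaries, consider deciding whether an RSW team exists, whether an SW team exists, or whether a given team is WW. Each of these problems requires
\begin{enumerate}
\item[(a)] $\Omega(h^{n-5}/\sqrt n)$ list queries for all $n\ge5$ and $h\ge2$, with $v$ polynomial in $n$ and $h$;
\item[(b)] $\Omega(h^{(n-1)(n-2)/n})$ list queries for fixed $n\ge3$ and large $h$, with $v$ polynomial in $h$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:weak}
For $h\ge3$, both bounds of Theorem~\ref{thm:strong} hold for the number of basic queries needed to find a WW team, with integer or with rational hourly salaries.
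\end{theorem}

\subsection{The Construction}

Our instances have two interchangeable agents, the \emph{twins}, each of whom can complete the project alone. A team that leaves out a twin cannot charge much, because that twin would underbid it. A team with both twins is safe from outsiders, but it breaks up if one twin and the remaining agents can do the job more cheaply. Stability therefore depends on finding salaries at which the twins are cheaper together than apart. The following object provides many places where this might happen.

\begin{definition}
A \emph{catalog} of dimension $d$ consists of sets $J\subseteq B\subseteq\{1,\dots,h\}^d$ and a positive integer $L$. For each $b\in J$ it also has a point $a(b)\in\{1,\dots,h\}^d$ with $a(b)_1\ge2$, a vector $w(b)\in\{1,\dots,L\}^d$, and a set $D(b)\subseteq B$ containing $b$, such that:
\begin{enumerate}
\item[(C1)] $w(b)\cdot a(b)<w(b)\cdot x$ for $x=(h,0,\dots,0)$, for all $x\in B\setminus\{b\}$, and for all $x=a(b')$ with $b'\in J\setminus\{b\}$;
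\item[(C2)] for every real vector $w\ge\one$ there is $x\in D(b)$ with $w\cdot x\le w\cdot a(b)-1/L$.
\end{enumerate}
Its \emph{size} is $|J|$ and its \emph{width} is $\max_b|D(b)|$.
\end{definition}

Thus $a(b)$ is never the cheapest point, but at the prices $w(b)$ only $b$ is cheaper. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:catalog}
There are catalogs of dimension $d=n-1$ with the following parameters.
\begin{enumerate}
\item[(a)] For $n\ge5$ and $h\ge3$: size at least $h^{n-5}/(4\sqrt n)$, width $1$, and $L=2nh^2$. For $h=2$ the same holds with $(3,0,\dots,0)$ in place of $(h,0,\dots,0)$ in (C1).
\item[(b)] For fixed $n\ge3$ and large $h$: size $\Omega(h^{(n-1)(n-2)/n})$, width $n$, and $L=O(h^{d})$.
\end{enumerate}
\end{lemma}

Fix a catalog. The agents are $0,1,\dots,d$, and the twins are $0$ and $1$. All minimal salaries equal $\mu=dhL$, and the budget is $v=h\mu^2$. A point $x$ gives the schedules
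\[
x^0=(x_1,0,x_2,\dots,x_d),\qquad x^1=(0,x_1,x_2,\dots,x_d),\qquad x^*=(1,x_1-1,x_2,\dots,x_d).
\]
The \emph{solo} schedules are $(h,0,0,\dots,0)$ and $(0,h,0,\dots,0)$. Let $\widehat\Sigma$ consist of the solo schedules, of $b^0$ and $b^1$ for $b\in B$, and of $a(b)^*$ for $b\in J$. Each of these schedules has at most $dh$ hours in total.

\begin{lemma}\label{lem:twins}
For integer and for rational salaries, the following hold.
\begin{enumerate}
\item[(i)] If $\Sigma\subseteq\widehat\Sigma$ contains $a(b)^*$ but neither $b^0$ nor $b^1$, then there is an RSW team that includes all the agents and pays each a salary of at least $h\mu$.
\item[(ii)] If the solo schedules are feasible, then a feasible team that omits a twin and is not explicitly endangered costs at most $h\mu$.
\item[(iii)] For each $b\in J$ and each positive vector $p$, there are $x\in D(b)$ and $j\in\{0,1\}$ with $x^j\cdot p\le a(b)^*\cdot p-\min_i p_i/L$.
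\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $w=w(b)$, $W=w\cdot a(b)$ and $\lambda=\lfloor v/W\rfloor$. Then $W\le\mu$, so $\lambda\ge h\mu\ge W$. Start from the salaries $\lambda(w_1,w_1,w_2,\dots,w_d)$ and add $v-\lambda W$ to the salary of agent $0$. This agent works one hour in $a(b)^*$, so that schedule now costs exactly $v$. By (C1) and integrality, every other schedule in $\Sigma$ costs at least $\lambda(W+1)\ge(\lambda+1)W>v$. Apply Lemma~\ref{lem:unique}.

(ii) The omitted twin forms a feasible team of cost $h\mu$ alone.

(iii) Let $j$ be a twin with the smaller salary, and let $w=(p_j,p_2,\dots,p_d)$. Then $a(b)^*\cdot p\ge w\cdot a(b)$ and $x^j\cdot p=w\cdot x$. Apply (C2) to $w/\min_i p_i$.
\end{proof}

\subsection{Lower Bounds for Strongly Winning Teams}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
First let $h\ge3$. We claim that $\widehat\Sigma$ has no SW team. An SW team that omits a twin costs at most $h\mu$ by Lemma~\ref{lem:twins}(ii). Since $h\mu+dh\le v$, it can give every member a raise of $1$, so it is strictly endangered. Any other feasible team has the form $(a(b)^*,p)$. By Lemma~\ref{lem:twins}(iii), some feasible schedule $x^j$ has $x^j\cdot p\le v-\mu/L=v-dh$. It can pay each of its members $1$ more than $p$ does, so this team is strictly endangered too. This proves the claim.

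On the other hand, for each $b\in J$ the instance $\widehat\Sigma\setminus\{b^0,b^1\}$ has an RSW team by Lemma~\ref{lem:twins}(i). Moreover, the cheapest feasible team of $\widehat\Sigma$ pays minimal salaries and is WW in $\widehat\Sigma$. In $\widehat\Sigma\setminus\{b^0,b^1\}$ it is either infeasible (for at most one $b$) or implicitly endangered by that RSW team. By Lemma~\ref{lem:remove}, all three problems need $|J|/3$ list queries. Lemma~\ref{lem:catalog} now gives both bounds.

For $h=2$ and $n\ge5$, replace the two solo schedules by the single schedule $z=(2,2,0,\dots,0)$. Lemma~\ref{lem:twins}(i) remains valid because $4w(b)_1>w(b)\cdot a(b)$, and part (iii) is unaffected. It remains to check that teams using $b^j$ or $z$ are strictly endangered in $\widehat\Sigma$. A feasible team $(b^j,p)$ has $2p_j+3\mu\le v$. Hence $z$ can pay $p_j+1$ to twin $j$ and $\mu$ to the other twin. A feasible team $(z,p)$ has a twin $j$ with $p_j\le v/4$. Any $b^j$ can pay this twin $p_j+1$ and the other members $\mu$, at a cost of at most $v/2+2+2(d-1)\mu\le v$. The rest of the argument is unchanged.
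\end{proof}

\subsection{Lower Bounds for Weakly Winning Teams}

Finding a WW team is a different matter, since the algorithm may choose any team that it can certify. We need an instance in which \emph{every} correct output is spoiled by each of many small changes. We obtain it by adding a schedule instead of removing some.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take a catalog of width $r$. For $R\subseteq B$, let $\Sigma_R$ consist of the solo schedules and of $b^0,b^1$ for $b\in R$. Call $b\in J$ \emph{good} if $D(b)\setminus R=\{b\}$. For a good $b$, let $\Sigma_{R,b}=\Sigma_R\cup\{a(b)^*\}$.

No team is WW in both $\Sigma_R$ and $\Sigma_{R,b}$. Indeed, a WW team of $\Sigma_R$ omits a twin, so by Lemma~\ref{lem:twins}(ii) its salaries are at most $h\mu$. In $\Sigma_{R,b}$, the RSW team of Lemma~\ref{lem:twins}(i) endangers it implicitly.

Put each $b\in B$ into $R$ according to an independent fair coin, and run an algorithm with at most $Q$ basic queries on $\Sigma_R$. We expose the coins as follows. To answer a query, scan its list up to the first feasible schedule, and expose the coin of $b$ whenever the scan reaches $b^0$ or $b^1$. If the query is a test of $a(b)^*$, expose the coin of $b$; this $b$ is unique by (C1). Each coin newly exposed in a scan ends the scan with probability $1/2$. Hence the expected total number of exposed coins is at most $2Q$.

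Let $b$ be good, and suppose that some query has different answers in $\Sigma_R$ and $\Sigma_{R,b}$. We claim that the coin of $b$ is exposed by the end of that query. The answer in $\Sigma_{R,b}$ must be $a(b)^*$, so the claim is immediate for a test. For an FCFT query we must have $N'=N$. By Lemma~\ref{lem:twins}(iii), some $x^j$ with $x\in D(b)$ costs strictly less than $a(b)^*$, so it comes earlier in the list. The scan therefore reaches $x^j$ and finds it infeasible. Thus $x\in D(b)\setminus R$, that is, $x=b$.

Now fix $R$ and a good $b$. The runs on $\Sigma_R$ and $\Sigma_{R,b}$ with the same random bits differ with probability at least $1/3$. So the coin of $b$ is exposed with probability at least $1/3$. Each $b\in J$ is good with probability at least $2^{-r}$. Averaging over $R$ gives $2Q\ge2^{-r}|J|/3$, and Lemma~\ref{lem:catalog} completes the proof.
\end{proof}

A single list query would detect the added schedule. With different instances, the problem remains exponentially hard for list queries as well.

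\begin{proposition}\label{prop:weaklist}
Let $n$ be divisible by $4$ and let $h=2n$. With integer or rational hourly salaries, finding a WW team requires $\frac13\binom{n/2}{n/4}$ list queries.
\end{proposition}
\begin{proof}
Let $n=4k$. The agents are a set $M$ of size $2k$ and a copy $i'$ of each $i\in M$. Let $c=\one$, $\lambda=n^2$ and $v=6k\lambda$. For every $k$-element set $A\subseteq M$, the set $\Sigma$ contains two schedules. In $t^A$, agents $i$ and $i'$ work one hour each if $i\in A$, and they work $0$ and $2$ hours, respectively, if $i\notin A$. In $z^A$, the agents of $M\setminus A$ work $2n$ hours each and nobody else works. These two schedules have disjoint member sets, and each costs less than $\lambda$ at minimal salaries. So every WW team of $\Sigma$ costs less than $\lambda$.

Remove one schedule $z^H$. Let $p_i=\lambda$ and $p_{i'}=3\lambda$ for $i\in H$, and let $p_i=1$ and $p_{i'}=\lambda$ for $i\in M\setminus H$. Then $t^H\cdot p=v$, while for $A\ne H$
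\[
t^A\cdot p\ge(7k-|A\cap H|)\lambda>v\qquad\text{and}\qquad z^A\cdot p\ge2n\lambda>v.
\]
By Lemma~\ref{lem:unique}, $(t^H,p)$ is RSW. It shares a member with every remaining schedule and pays all its members at least $\lambda$. Hence no WW team of $\Sigma$ is WW in $\Sigma\setminus\{z^H\}$, and Lemma~\ref{lem:remove} applies.
\end{proof}

\subsection{Upper Bounds}

The following theorem, proved in Appendix~\ref{app}, shows how little room is left above Theorems~\ref{thm:strong} and~\ref{thm:weak}. Part (a) extends the linear programming approach of~\cite{SRD}.

\begin{theorem}\label{thm:upper}
With rational hourly salaries and $h\ge2$, an RSW team, an SW team and a WW team can each be found with
\begin{enumerate}
\item[(a)] $h^n\cdot\poly(n,\log h,\log v)$ FCFT queries;
\item[(b)] $O(h^{(n-1)(n-2)/n})$ list queries, for fixed $n\ge3$;
\item[(c)] $O(h^{2/3})$ FCFT queries, for $n=3$.
\end{enumerate}
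\end{theorem}

\section{Project Salaries}\label{sec:project}

We now identify schedules with sets and write $x(T)=\sum_{i\in T}x_i$. An instance is \emph{monotone} if supersets of feasible sets are feasible. The \emph{surplus} of a set $T$ is $\sigma(T)=v-c(T)$. We begin with the one open case that is easy.

\begin{proposition}
With integer or rational project salaries, a WW team can be found with two FCFT queries.
\end{proposition}
\begin{proof}
The first query finds the cheapest feasible team $(S,c)$, if there is one. Every RSW team $(T,p)$ has $T=S$ and cost $v$ (compare~\cite[Lemmas 6 and 7]{SRD}). Indeed, $p(S)\le c(S)+p(T)-c(T)\le p(T)$, so a team on $S$ would endanger it if $T\ne S$. If its cost were below $v$, it could raise a salary.

The second query, on $N\setminus S$, tells whether the teams on $S$ of cost $v$ are explicitly endangered. If they are, then there is no RSW team, and $(S,c)$ is WW. Otherwise each of them is WW, since no such team implicitly endangers another.
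\end{proof}

\begin{theorem}\label{thm:project}
In the project salary model with monotone instances, each of the following problems requires $\Omega(2^n/\sqrt n)$ list queries:
\begin{enumerate}
\item[(a)] with integer salaries, deciding whether an RSW team exists, whether an SW team exists, or whether a given team is WW;
\item[(b)] with rational salaries, deciding whether an SW team exists.
\end{enumerate}
These problems and the corresponding search problems can be solved with $O(2^n/\sqrt n)$ basic queries.
\end{theorem}

For part (a) we encode an integer covering problem. Let $M$ be a set of size $m$, and let $1\le k\le m$. For $j=1,2$, let $\mathcal A_j$ be a family of $m_j$-element subsets of $M$, where $1\le m_j\le m$, and let $\theta_j\in\{1,\dots,k\}$. Consider the system
\begin{equation}\label{eq:cover}
x\in\mathbb Z_{\ge0}^M,\qquad x(M)\le k,\qquad x(A)\ge\theta_j\quad(A\in\mathcal A_j,\ j=1,2).
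\end{equation}
Add six agents $\alpha,\alpha',\beta,\beta',z_1,z_2$ to $M$, so that $n=m+6$. For $\varepsilon\in\{0,1\}$, let $I_\varepsilon$ be the monotone instance with the following minimal feasible sets and surpluses:
\[
\begin{array}{c|c|c|c}
T & S=M\cup\{\alpha,\beta\} & \{\alpha,\alpha'\},\ \{\beta,\beta'\} & A\cup\{z_j\}\ \ (A\in\mathcal A_j)\\ \hline
\sigma(T) & 2(n+1)+k & n+\varepsilon & \theta_j-1+\varepsilon m_j
\end{array}
\]
The agents of $S$ have minimal salary $3n$. The table then determines $v$ and the four other minimal salaries.

\begin{lemma}\label{lem:cover}
With integer salaries, the following are equivalent: system~\eqref{eq:cover} has a solution; $I_0$ has an RSW team; $I_1$ has an SW team. Any such team has member set $S$.
\end{lemma}
\begin{proof}
The largest surplus is $\sigma(S)<3n$, and all minimal salaries are at least $3n$. So only minimal feasible sets fit in the budget.

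A feasible team on a set other than $S$ is disjoint from $\{\alpha,\alpha'\}$ or from $\{\beta,\beta'\}$. If it costs more than $v-n$, that pair endangers it explicitly. Otherwise it can give every member a raise of $1$. In either case it is not SW, and hence not RSW.

Consider a feasible team on $S$ with salaries $c+x$. It meets every feasible set, so it is not explicitly endangered. A minimal feasible set $T\ne S$ can endanger it (implicitly for $\varepsilon=0$, strictly for $\varepsilon=1$) if and only if
\[
x(T\cap S)+\varepsilon|T\cap S|\le\sigma(T).
\]
No such $T$ exists exactly when $x_\alpha,x_\beta\ge n+1$ and $x(A)\ge\theta_j$ for all $A\in\mathcal A_j$, $j=1,2$. Together with the budget constraint, these conditions imply~\eqref{eq:cover}. Conversely, given a solution of~\eqref{eq:cover}, put $x_\beta=n+1$ and $x_\alpha=n+1+k-x(M)$. The conditions hold and the cost is $v$, so no team on $S$ endangers this team either.
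\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:project}]
(a) Let $m\ge4$ and $k=\lfloor m/2\rfloor$. Let $\mathcal A_1$ contain all sets of size $m-1$, with $\theta_1=k-1$. Let $\mathcal A_2$ contain all sets of size $m-k$, with $\theta_2=1$. The constraints from $\mathcal A_1$ say that $x_i\le x(M)-k+1$ for all $i$. Since $k\ge2$ and $x(M)\le k$, they force $x$ to be the indicator vector of a $k$-element set $H$. This vector violates exactly one constraint, the one for $M\setminus H\in\mathcal A_2$.

So the system has no solution, but deleting any one set $A$ from $\mathcal A_2$ makes it solvable. This deletion removes just the set $A\cup\{z_2\}$ from the feasible sets that fit in the budget. We keep all its proper supersets feasible, which preserves monotonicity and affects no feasible team. By Lemmas~\ref{lem:remove} and~\ref{lem:cover}, the existence problems need $\frac13\binom mk$ queries. So does the checking problem, because in $I_0$ the team $(S,c)$ is WW exactly when no RSW team exists.

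(b) Let $n\ge4$, $M=\{3,\dots,n\}$, $k=\lfloor|M|/2\rfloor$ and $v=2n$. For each $k$-element set $A\subseteq M$ there are two minimal feasible sets, $T_A=\{2\}\cup A$ and its complement $U_A=\{1\}\cup(M\setminus A)$. Let $c_i=2$ for $i\in M$, and choose $c_1,c_2$ so that $\sigma(T_A)=1$ and $\sigma(U_A)=0$. Only minimal feasible sets fit in the budget.

The team on $U_A$ is explicitly endangered by $(T_A,c)$. A team on $T_A$ of cost below $v$ can raise all its salaries. A team on $T_A$ of cost $v$ is explicitly endangered by $(U_A,c)$, which wins the tie. So there is no SW team. Now remove one set $U_H$, and let $T_H$ give its surplus to agent $2$. At these salaries every feasible set costs at least $v$, and none is disjoint from $T_H$. This team is SW, so Lemma~\ref{lem:remove} gives the bound $\frac13\binom{n-2}{k}$.

For the upper bound we learn $\Sigma$ completely. By Hansel's theorem~\cite{Hansel}, a monotone Boolean function of $n$ variables can be determined with $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ evaluations.
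\end{proof}

The bound in (b) is caused entirely by ties. If no feasible set has surplus exactly $0$, then polynomially many FCFT queries suffice (see the end of Appendix~\ref{app}). The obstacle in (a) persists even when the project is given explicitly.

\begin{proposition}
With integer project salaries, deciding whether an RSW team exists and deciding whether an SW team exists are NP-hard, even if the instance is monotone and its minimal feasible sets are listed in the input.
\end{proposition}
\begin{proof}
Given a graph $(M,E)$, take $\mathcal A_1=\mathcal A_2=E$ and $\theta_1=\theta_2=1$. Then~\eqref{eq:cover} is solvable if and only if the graph has a vertex cover of size at most $k$. Apply Lemma~\ref{lem:cover}.
\end{proof}

\section{Conclusions}

We showed that the polynomial reduction from finding rigorously strongly winning teams to finding cheapest teams needs both lump-sum payments and divisible money. Under hourly pay even weakly winning teams need exponentially many queries, and three agents suffice to rule out a bound polynomial in $\log h$ and $\log v$.

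Our hourly instances use general sets of schedules, so special scheduling models may admit faster algorithms. We also do not know whether the exponent $(n-1)(n-2)/n$ can be attained with FCFT queries alone for fixed $n\ge4$.

\appendix
\section{Remaining Proofs}\label{app}

We use three published results.
\begin{itemize}
\item For fixed $d\ge2$, the convex hull of the integer points in the ball of radius $\rho$ about the origin of $\mathbb R^d$ has $\Theta(\rho^{d(d-1)/(d+1)})$ vertices~\cite{BL}.
\item For fixed $d$, a lattice polytope in $\mathbb R^d$ of volume $V>0$ has $O(V^{(d-1)/(d+1)})$ vertices~\cite{Andrews}. Hence any lattice polytope in $[0,h]^d$ has $O(h^{d(d-1)/(d+1)})$ vertices. (If its dimension is lower than $d$, first project it injectively to a coordinate subspace of that dimension.)
\item Given a separation oracle for a rational polyhedron whose defining inequalities have a known bound on their encoding length, one can optimize a linear function over it, and find a relative interior point, in oracle-polynomial time~\cite[Chapter 6]{GLS}.
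\end{itemize}

\subsection{Constructing Catalogs}

\begin{proof}[Proof of Lemma~\ref{lem:catalog}]
(a) Let $\ell=n-3$. For a uniformly random $y\in\{1,\dots,h\}^\ell$, the integer $\|y\|^2$ has variance at most $\ell h^4/4$. By Chebyshev's inequality, it lies within $\sqrt\ell h^2$ of its mean with probability at least $3/4$. This range contains at most $3\sqrt\ell h^2$ integers. So there is a set $Y$ of at least $h^{\ell-2}/(4\sqrt\ell)$ points of equal norm.

For $y\in Y$ put $\bar y=(h+1)\one-y$ and
\[
b=(2,\bar y,1),\qquad a(b)=(2,\bar y,2),\qquad w(b)=(L,2y,1),\qquad D(b)=\{b\}.
\]
Let $B=J$ be the set of these points $b$. The last coordinate gives (C2). For $z\in Y\setminus\{y\}$, the number $2y\cdot(\bar z-\bar y)=\|y-z\|^2$ is positive and even. So, under $w(b)$, the two points built from $z$ cost at least $2$ more than $a(b)$ in the middle coordinates, and at most $1$ less in the last one. Finally, $w(b)\cdot a(b)\le2L+2\ell h^2+2<3L$. This gives (C1) and its variant for $h=2$.

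(b) Let $\rho$ be the largest integer such that $s=(d+2)\rho$ satisfies $d(2s+2)<h$. Let $V$ be the vertex set of the convex hull of the integer points in the ball of radius $\rho$. Then $|V|=\Omega(h^{d(d-1)/(d+1)})$, and this exponent equals $(n-1)(n-2)/n$. Fix $d+1$ affinely independent points of $V$, and let $V'$ consist of all the other points.

For $u\in V'$, the polytope $\conv(V\setminus\{u\})$ is full-dimensional and does not contain $u$. So it has a facet inequality $g\cdot x\ge\gamma$ with $\Delta=\gamma-g\cdot u>0$. We may take $g=g(u)$ integral, with entries $O(\rho^{d-1})$. Choose affinely independent vertices $u_1,\dots,u_d$ of this facet, and put
\[
b_u=(d+2)u,\qquad a_u=2u+u_1+\dots+u_d .
\]
We define $b_u$ in the same way for $u\in V\setminus V'$. All these points lie in $[-s,s]^d$. For $u'\ne u$, the point $a_{u'}$ is a sum of $d+2$ points of $V$, among which $u$ occurs at most once. Therefore
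\begin{equation}\label{eq:gap}
g\cdot a_u=(d+2)\gamma-2\Delta,\qquad g\cdot a_{u'}\ge(d+2)\gamma-\Delta,\qquad g\cdot b_{u'}\ge(d+2)\gamma .
\end{equation}

There is a set $V''\subseteq V'$ of size at least $|V'|/(d2^d)$ on which the vectors $g(u)$ lie in a common closed orthant and attain their largest absolute entry in a common coordinate. After reflecting and permuting the coordinates, we have $g_1\ge g_i\ge0$ for all $i$ and all $u\in V''$. Put $w_u=(2ds+1)g(u)+\one$. The gaps in~\eqref{eq:gap} are at least $1$, and $\one\cdot x$ varies by at most $2ds$ on $[-s,s]^d$. So $a_u$ is strictly cheaper under $w_u$ than every $a_{u'}$ and $b_{u'}$ with $u'\ne u$.

Translate all the points $a_u$ and $b_u$ by $(s+2)\one$, into $\{2,\dots,2s+2\}^d$. This changes no difference of costs. Let $B=\{b_u:u\in V\}$ and $J=\{b_u:u\in V''\}$. Let $a(b_u)=a_u$, $w(b_u)=w_u$ and $D(b_u)=\{b_u,b_{u_1},\dots,b_{u_d}\}$. The first entry of $w_u$ is its largest, so $w_u\cdot a_u\le d(2s+2)(w_u)_1<h(w_u)_1$. This completes (C1).

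For (C2), let $w\ge\one$, and let $\delta$ be the difference between the largest and the smallest value of $w\cdot x$ over $x\in\{u,u_1,\dots,u_d\}$. Each of these points occurs in the sum defining $a_u$, so
\[
w\cdot a_u-\min_{x\in D(b_u)}w\cdot x\ge\delta .
\]
The integer matrix $G$ with rows $u_i-u$ is nonsingular, its entries are at most $2\rho$ in absolute value, and $\|Gw\|_\infty\le\delta$. Cramer's rule gives $1\le\|w\|_\infty\le d!\,(2\rho)^{d-1}\delta$. Thus some $L=O(h^d)$ bounds both $1/\delta$ and the entries of all the $w_u$.
\end{proof}

\subsection{Algorithms for Rational Salaries}

Let $K=\{p\ge c: t\cdot p\ge v\text{ for all }t\in\Sigma\}$. An FCFT query gives a separation oracle for $K$. A feasible schedule $t$ is \emph{tight} at $p$ if $t\cdot p=v$. A set $S$ of agents is \emph{safe} if no feasible team disjoint from $S$ is cheaper than a team with members $S$ and cost $v$. One FCFT query decides whether $S$ is safe. For a schedule $t$, let
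\[
F_t=\{q\in K: t\cdot q=v,\ q_i=c_i\text{ for all }i\notin N(t)\}.
\]
For feasible $t$, this is a face of $K$.

\begin{lemma}\label{lem:face}
With rational salaries, the following hold.
\begin{enumerate}
\item[(i)] A team $(t,p)$ is SW if and only if $p\in K$, $t$ is tight at $p$, and $N(t)$ is safe. It is RSW if and only if, in addition, every schedule tight at $p$ that shares a member with $t$ has member set $N(t)$.
\item[(ii)] If $(t,p)$ is SW (respectively, RSW), then so is $(t,q)$ for every rational $q$ in the relative interior of $F_t$.
\item[(iii)] If the safe sets are known, then for a rational $q\in K$ two FCFT queries find an SW (respectively, RSW) team with salary vector $q$, or show that there is none.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A feasible schedule $t'$ that shares a member with $t$ can endanger $(t,p)$ strictly if and only if $t'\cdot p<v$. Taking $t'=t$ shows that an SW team costs $v$. A team of cost $v$ avoids explicit endangerment exactly when $N(t)$ is safe. In that case $t'\cdot p=t'\cdot c\ge v$ for every feasible $t'$ disjoint from $t$. This proves the first statement. If $(t',p')$ implicitly endangers an SW team $(t,p)$, then $t'$ is tight at $p$ and $p'$ agrees with $p$ on $N(t')$, so $N(t')\ne N(t)$. Conversely, every tight schedule that overlaps $t$ and has different members gives such a team.

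(ii) We have $p\in F_t$. A schedule tight at $q$ is tight on all of $F_t$, and hence at $p$. Apply (i).

(iii) Query $q$, breaking ties in favor of schedules whose member set is safe and contains $\{i:q_i>c_i\}$. By (i), this finds an SW team $(t',q)$ if there is one. Two SW teams cannot be disjoint, since one would endanger the other explicitly. So if some $(t,q)$ is RSW, then $N(t')=N(t)$ and $(t',q)$ is RSW too. A second query checks this, by breaking ties in favor of schedules that overlap $t'$ and have different members.
\end{proof}

We refer to the procedure in (iii) as \emph{examining} $q$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To find a WW team, output an RSW team if there is one, and the cheapest feasible team otherwise. So it suffices to treat SW and RSW teams. We first determine the safe sets with $2^n\le h^n$ queries.

(a) For each $u\in\{1,\dots,h\}^N$, compute a relative interior point of the face of $K$ that minimizes $u\cdot q$, and examine it. To see that this suffices, let $(t,p)$ be an SW or RSW team, and let $u_i=\max(t_i,1)$. For $q\in K$,
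\[
u\cdot q=t\cdot q+\sum_{i\notin N(t)}q_i\ \ge\ v+\sum_{i\notin N(t)}c_i,
\]
with equality exactly on the nonempty set $F_t$. So the face computed for this $u$ is $F_t$, and Lemma~\ref{lem:face}(ii) applies.

(b) For each nonempty $S\subsetneq N$, let $P_S$ be the convex hull of the feasible schedules with member set $S$. We learn its vertices one at a time. List the schedules with member set $S$ that lie outside the hull of the vertices found so far. Order them by decreasing distance from that hull, and then by decreasing Euclidean norm (in the first round, by norm alone). The distance is convex and the squared norm is strictly convex, so the answer is a new vertex, if one remains. By Andrews' bound, $O(h^{(n-1)(n-2)/n})$ queries yield the set $T$ of the vertices of all the $P_S$.

Let $K_0=\{p\ge c:t\cdot p\ge v\text{ for all }t\in T\}$, so that $K\subseteq K_0$. On $K_0$, every feasible schedule that omits an agent costs at least $v$. One list query decides whether some feasible schedule costs less than $v$ at some rational $p\in K_0$. If so, find a cheapest schedule $t$ at $p$, and let $q=vp/(t\cdot p)$. Then $q\in K$, and all the schedules tight at $q$, including $t$, have member set $N$. So $(t,q)$ is RSW.

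Otherwise $K=K_0$, and we know $K$. Examine a relative interior point of each nonempty $F_t$ with $t\in T$. This handles winning teams with a member set $S\ne N$: if a schedule in $P_S$ is tight at a point of $K$, then so is a vertex of $P_S$. For an SW team with member set $N$, one list query finds a feasible $t$ with $N(t)=N$ and $F_t\ne\emptyset$, if there is one. Finally, suppose that $(t,p)$ is RSW with $N(t)=N$. No schedule of $T$ is tight at $p$. If some $p_i>c_i$, we could lower $p_i$ slightly and stay in $K_0=K$, although $t$ would then cost less than $v$. So $p=c$, and it suffices to examine $c$ if $c\in K$.

(c) For each pair of agents, take the feasible schedules that use only these agents, and add $\mathbb R^2_{\ge0}$ to their convex hull. If nonempty, this polygon has $O(h^{2/3})$ vertices. Its two end vertices are found by FCFT queries with the salaries $(h+1,1)$ and $(1,h+1)$. Then repeatedly query the positive normal of a segment between consecutive known vertices, breaking ties by the first coordinate. Each query finds a new vertex or certifies an edge. So $O(h^{2/3})$ queries determine the polyhedron $K_0$ of part (b).

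This polyhedron is three-dimensional and has $O(h^{2/3})$ facets, so by Euler's formula it has $O(h^{2/3})$ faces. Make an FCFT query at each of its vertices. If one of them lies outside $K$, we obtain an RSW team by scaling, as in (b). Otherwise $K=K_0$, because both have recession cone $\mathbb R^3_{\ge0}$. We then examine a relative interior point of every face, which suffices by Lemma~\ref{lem:face}(ii).
\end{proof}

Finally, suppose that $h=1$ and that no feasible set has surplus $0$. Then every team $(t,p)$ with $p\in K$ has a safe member set, because each feasible set disjoint from it costs more than $v$ at minimal salaries. So the safe sets need not be computed. The algorithm in (a) has the single objective $u=\one$, and it finds an SW team with $\poly(n,\log v)$ FCFT queries, as stated after Theorem~\ref{thm:project}.

\end{document}
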